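\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz,booktabs,paralist,pifont,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}
\tikzset{vertex/.style={circle,draw,fill=gray!7,inner sep=0pt,minimum size=13pt,font=\scriptsize}}

\title{A Short Proof of the Pawlowski--Froese Classification\\ for Two-Player Reverse Temporal Voronoi Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the reverse temporal Voronoi game, two players each occupy a vertex of a temporal graph, and a vertex is awarded to the player it can reach strictly sooner.
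  Pawlowski and Froese (JGAA~'24) determined whether a pure Nash equilibrium must exist on temporally connected, monotonically growing, and monotonically shrinking graphs from eight classes, among them trees, cycles, grids, cliques and split graphs. For five of the classes, they did the same for the classic temporal Voronoi game.
  Their negative results rest on six examples, each with its own case analysis.
  We give a short, self-contained proof of this classification. All negative results are derived by counting from two facts about majorities, one on a hexagon and one on a line, and no best response in any counterexample has to be determined.
\end{abstract}

\section{Introduction}

Voronoi games model competition for the members of a network: each player picks a vertex and collects the vertices that are closest to her. D\"urr and Thang~\cite{DT07} studied when such a game on a static graph has a pure Nash equilibrium. Boehmer et al.~\cite{BFHLNR21} carried the question over to temporal graphs, whose edges vary with time. In their \emph{classic} game, a player collects the vertices at which she can arrive before her opponent.

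Travel times in a temporal graph depend on the direction of travel. Pawlowski and Froese~\cite{PF24} therefore introduced the \emph{reverse} game, in which the vertices travel to the players. Their main result is the classification in Table~\ref{tab:results}. Most of the work in their proof goes into the negative entries, which come from six temporal graphs that are checked separately in a total of 34 itemized cases.\footnote{Counts and theorem numbers for~\cite{PF24} refer to the arXiv version of February 2024.} Many of these cases assert that some vertex is a best response, and so require a further comparison with all other vertices. We show that these case analyses can be avoided.

\paragraph*{Related Work.}
If every position can be answered by one that wins more than half of the vertices, then there is no equilibrium. This counting argument is applied to a static nine-vertex graph by D\"urr and Thang~\cite{DT07}, and to a growing cycle in~\cite[Theorem~2]{PF24}. Gerbner et al.~\cite{GMPPR} note that on a static hexagon with a leaf at every second vertex, the second player can always obtain five of the nine vertices. That example, a form of the Condorcet paradox, is our starting point.

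From~\cite{PF24} we borrow the device of adding edges too late to matter, the shrinking path and cycle (but not their analysis), the centroid idea for trees, and the potential function for split graphs. As pointed out there, the split graph result parallels one of Fukuzono et al.~\cite{FHKO22} on diffusion games. Everything we use is proved below.

\paragraph*{Our Contributions.}
We give a simpler proof of the following theorem.

\begin{theorem}[Pawlowski and Froese~\cite{PF24}]\label{thm:main}
  For two players and pure Nash equilibria, all entries of Table~\ref{tab:results} hold.
\end{theorem}

\begin{table}[t]
  \centering\footnotesize
  \def\arraystretch{1.2}
  \caption{The classification from~\cite{PF24}, with pointers to our proofs. Here \yes{} says that every graph of the class has a two-player Nash equilibrium, and \no{} that some graph has none. Parenthesized entries follow from the inclusions listed in Section~\ref{sec:prel}. The table in~\cite{PF24} also quotes results of~\cite{BFHLNR21} on the classic game on paths, trees and cycles; these are not part of Theorem~\ref{thm:main} and are not used.}
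  \label{tab:results}
  \medskip
  \begin{tabular}{llll}
    \toprule
    & \textbf{Temporally} & \textbf{Monotonically} & \textbf{Monotonically}\\
    & \textbf{connected} & \textbf{growing} & \textbf{shrinking}\\
    \midrule
    \textbf{Reverse game}\\
    Paths & (\yes) & (\yes) & \no{} Thm.~\ref{thm:path-cycle}\\
    Trees & \yes{} Thm.~\ref{thm:tree} & (\yes) & (\no)\\
    Cycles & (\no) & \no{} Cor.~\ref{cor:grow} & \no{} Thm.~\ref{thm:path-cycle}\\
    Grids & (\no) & \no{} Cor.~\ref{cor:grow} & (\no)\\
    Cliques & (\no) & \no{} Cor.~\ref{cor:grow} & (\yes)\\
    Complete $k$-partite (each $k\ge2$) & (\no) & \no{} Cor.~\ref{cor:grow} & \yes{} Thm.~\ref{thm:dom}\\
    Threshold & (\no) & (\no) & \yes{} Thm.~\ref{thm:dom}\\
    Split & (\no) & (\no) & \no{} Thm.~\ref{thm:split}\\
    \midrule
    \textbf{Classic game}\\
    Grids & (\no) & \no{} Thm.~\ref{thm:Vor-grow} & \no{} Thm.~\ref{thm:Vor-path}\\
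    Cliques & (\no) & \no{} Thm.~\ref{thm:Vor-grow} & (\yes)\\
    Complete $k$-partite (each $k\ge2$) & (\no) & \no{} Thm.~\ref{thm:Vor-grow} & \yes{} Thm.~\ref{thm:dom}\\
    Threshold & (\no) & (\no) & (\yes)\\
    Split & (\no) & (\no) & \yes{} Thm.~\ref{thm:Vor-split}\\
    \bottomrule
  \end{tabular}
\end{table}

The main new idea is that timing can make a graph behave like a weighted hexagon. If three connected clusters are present early and the edges between them appear late, then each cluster acts as one heavy vertex. This works even when the underlying graph is a cycle, in the reverse game. An observation about the hexagon with just two cases (Lemma~\ref{lem:hex}) then yields all growing counterexamples for both games, as well as the shrinking split graph. It replaces four of the six case analyses in~\cite{PF24}. The other two, for shrinking paths and cycles, are replaced by one median argument (Lemma~\ref{lem:line}). On the positive side, one statement about dominating edges covers shrinking complete multipartite and threshold graphs in both games. The remaining two positive results were already short in~\cite{PF24}, and we only streamline them.

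The price of uniformity is that some examples are larger. For instance, our growing cycle has nine vertices instead of seven, and our growing grid has fifteen vertices and three distinct layers, whereas those in~\cite{PF24} have six or twelve vertices and two layers.

\paragraph*{Organization of the Paper.}
Section~\ref{sec:prel} fixes notation and contains the observation about the hexagon. Section~\ref{sec:rVor} proves the upper part of Table~\ref{tab:results} and Section~\ref{sec:Vor} the lower part. Section~\ref{sec:conc} closes with a question.

\section{Preliminaries}\label{sec:prel}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]$ for $[1,b]$.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg$ has a finite nonempty vertex set $V$ and an eventually constant sequence $E_1,E_2,\dots$ of edge sets, its \emph{layers}. The edges in $E_t$ are \emph{present} at step~$t$. The \emph{underlying graph} $\Gg_\downarrow$ consists of all edges that are ever present, and $N[v]$ is the closed neighborhood of $v$ in it. We call $\Gg$ a path, cycle, etc.\ if $\Gg_\downarrow$ is one. A \emph{temporal walk} traverses its edges at strictly increasing steps at which they are present. The \emph{temporal distance} $\td(v,w)$ is the earliest step at which a temporal walk from $v$ can arrive at $w$. It is $0$ if $v=w$ and $\infty$ if no such walk exists.

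The graph $\Gg$ is \emph{temporally connected} if all temporal distances are finite, \emph{(monotonically) growing} if $E_1\subseteq E_2\subseteq\cdots$, and \emph{(monotonically) shrinking} if $E_1\supseteq E_2\supseteq\cdots$.
A \emph{grid} is a Cartesian product of two paths. The vertices of a \emph{split graph} can be divided into a clique and an independent set. A \emph{threshold graph} is built one vertex at a time, each new vertex being joined to all or none of the earlier ones.

Paths are trees and also grids with one row. Cliques are threshold graphs, and threshold graphs are split graphs. A growing graph with connected underlying graph is temporally connected. These inclusions give the parenthesized entries of Table~\ref{tab:results}.

\paragraph*{(Reverse) Temporal Voronoi Games.}
Each of two players chooses a vertex of $\Gg$. Put $\delta(x,v)\coloneqq\td(x,v)$ in the classic game $\Vor(\Gg,2)$ and $\delta(x,v)\coloneqq\td(v,x)$ in the reverse game $\rVor(\Gg,2)$. We say that $x$ \emph{wins $v$ against $q$} if $\delta(x,v)<\delta(q,v)$. The number $u(x,q)$ of such vertices $v$ is the payoff of a player at $x$ whose opponent is at $q$; in particular, $u(q,q)=0$. Let
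\[ b(q)\coloneqq\max_{x\in V}u(x,q). \]
A pair $(p,q)$ is a \emph{Nash equilibrium} if $u(p,q)=b(q)$ and $u(q,p)=b(p)$. No vertex is won by both players, so every Nash equilibrium $(p,q)$ satisfies
\begin{equation}\label{eq:count}
  b(p)+b(q)=\bigl|\{v\in V\mid \delta(p,v)\ne\delta(q,v)\}\bigr|\le |V|.
\end{equation}
All our negative results contradict~\eqref{eq:count}, for which lower bounds on $b$ suffice.

\paragraph*{The Hexagon.}
The \emph{hexagon} is the cycle on $\Z_6$ with edges $\{z,z+1\}$. Let $d$ be its graph distance. For $z\in\Z_6$, define a reply $z^*$ and a set $W(z)$ by
\begin{align*}
  z^*&\coloneqq z+3, & W(z)&\coloneqq\{z+2,z+3,z+4\} &&\text{if $z$ is even,}\\
  z^*&\coloneqq z+1, & W(z)&\coloneqq\{z+1,z+2,z+3\} &&\text{if $z$ is odd.}
\end{align*}
In both cases $W(z)$ consists of an odd vertex and its two even neighbors.

\begin{lemma}\label{lem:hex}
  For all $z\in\Z_6$ and $y\in W(z)$, we have $d(y,z^*)<d(y,z)$.
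\end{lemma}

\begin{proof}
  The distances are $1,0,1$ against $2,3,2$ for even $z$, and $0,1,2$ against $1,2,3$ for odd~$z$.
\end{proof}

\section{Reverse Temporal Voronoi Games ($\rVor$)}\label{sec:rVor}

We go through the three columns of Table~\ref{tab:results} in turn.

\subsection{Temporally Connected Graphs}

On a tree, the players occupy the ends of a most balanced edge. This is a rephrasing of the centroid argument in~\cite[Theorem~1]{PF24}.

\begin{theorem}\label{thm:tree}
  If $\Gg$ is a temporally connected tree, then $\rVor(\Gg,2)$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
  We may assume $|V|\ge2$. Removing an edge $\{p,q\}$ splits $\Gg_\downarrow$ into two sides $P\ni p$ and $Q\ni q$. Choose the edge to maximize $\min\{|P|,|Q|\}$. Every vertex of $P$ reaches $q$, but only via~$p$, so $u(p,q)\ge|P|$. Against $q$, a vertex $x\neq q$ wins only vertices of its own component $D$ of $\Gg_\downarrow-q$, since all others must pass $q$ to reach $x$. If $|D|>|P|$, then $D\ne P$, and the edge from $q$ to $D$ has the sides $D$ and $V\setminus D\supseteq P\cup\{q\}$. Both are larger than $P$, contrary to our choice. Hence $u(p,q)=b(q)$, and symmetrically $u(q,p)=b(p)$.
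\end{proof}

\subsection{Monotonically Growing Graphs}

Let $s\ge2$. A \emph{blow-up} of the hexagon consists of disjoint connected graphs $A_z$ for $z\in\Z_6$, called \emph{clusters}, and one edge between $A_z$ and $A_{z+1}$ for each $z$, called a \emph{link}. The even clusters have $s$ vertices each and the odd clusters are single vertices; see Figure~\ref{fig:blowup}. The blow-up is \emph{rooted} if in each cluster both links end in the same vertex, its \emph{root}. Roots will matter only in Section~\ref{sec:Vor}.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[baseline=0pt]
    \foreach \i/\lab in {0/0,1/0,2/1,3/2,4/2,5/3,6/4,7/4,8/5}
      \node[vertex] (c\i) at ({110-40*\i}:1.3) {\lab};
    \draw[very thick] (c0)--(c1) (c3)--(c4) (c6)--(c7);
    \draw[thick,dashed] (c1)--(c2)--(c3) (c4)--(c5)--(c6) (c7)--(c8)--(c0);
  \end{tikzpicture}
  \hspace{2cm}
  \begin{tikzpicture}[baseline=0pt]
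    \foreach \j/\lab in {1/0,2/1,3/2,4/2,5/2} \node[vertex] (g1\j) at (\j,1) {\lab};
    \foreach \j/\lab in {1/0,2/0,3/3,4/4,5/2} \node[vertex] (g2\j) at (\j,0) {\lab};
    \foreach \j/\lab in {1/0,2/5,3/4,4/4,5/4} \node[vertex] (g3\j) at (\j,-1) {\lab};
    \draw[very thick] (g11)--(g21)--(g31) (g21)--(g22)
      (g13)--(g14)--(g15)--(g25) (g33)--(g34)--(g35) (g34)--(g24);
    \draw[thick,dashed] (g22)--(g12)--(g13)--(g23)--(g33)--(g32)--(g22);
  \end{tikzpicture}
  \caption{The nine-cycle as a blow-up with $s=2$ (left), and a rooted blow-up with $s=4$ spanning the $(3\times5)$-grid (right). Vertices of $A_z$ are labeled $z$, and links are dashed.}
  \label{fig:blowup}
\end{figure}

\begin{theorem}\label{thm:grow}
  If a graph $G$ has a blow-up as a spanning subgraph, then there is a growing graph $\Gg$ with $\Gg_\downarrow=G$ for which $\rVor(\Gg,2)$ has no Nash equilibrium.
\end{theorem}

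\begin{proof}
  Let the cluster edges be present from step~$1$ on and the links from step~$s$ on. All temporal distances are now finite. Let the remaining edges of $G$ appear at a step larger than all these distances. They change no distance, so we ignore them.

  Given $q\in A_z$, let $x\in A_{z^*}$ be the endpoint of the link to $A_{z^*+1}$. Let $y\in W(z)$. Since odd clusters are single vertices, some vertex of $A_y$ is joined to $x$ by a path consisting of just $d(y,z^*)$ links. Every $v\in A_y$ reaches that vertex by step $s-1$. On the other hand, a walk from $v$ to $q$ needs at least $d(y,z)\ge1$ links, and none is present before step~$s$. By Lemma~\ref{lem:hex},
  \begin{equation}\label{eq:race}
    \td(v,x)\le s-1+d(y,z^*)<s-1+d(y,z)\le\td(v,q).
  \end{equation}
  Thus $x$ wins two even clusters and an odd one, and $b(q)\ge 2s+1$ for every $q$. As $2(2s+1)>3s+3=|V|$, no pair satisfies~\eqref{eq:count}.
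\end{proof}

\begin{corollary}\label{cor:grow}
  The reverse game has no Nash equilibrium on some growing cycle, some growing grid, some growing clique and, for each $k\ge2$, some growing complete $k$-partite graph.
\end{corollary}

\begin{proof}
  The cycle on nine vertices is itself a blow-up with $s=2$. In the other classes, we find spanning blow-ups that are even rooted. For the $(3\times5)$-grid, the array
  \[
    \begin{matrix}
      0&\underline{1}&\underline{2}&2&2\\
      0&\underline{0}&\underline{3}&4&2\\
      0&\underline{5}&\underline{4}&4&4
    \end{matrix}
  \]
  gives the cluster of each vertex, with the roots underlined. The same blow-up spans the clique on fifteen vertices. Finally, a rooted blow-up with $s=k$ whose clusters are paths is bipartite, as its only cycle has length six. Dividing its two color classes into $k$ nonempty sets in total shows that it spans a complete $k$-partite graph.
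\end{proof}

\subsection{Monotonically Shrinking Graphs}

On a line with an odd number of vertices, the middle vertex wins a majority against every other vertex. Equilibria disappear if a player facing the middle vertex can earn as much elsewhere, but only by exposing herself to a strong reply.

\begin{lemma}\label{lem:line}
  Consider either game. Let $L$ be a path on $2m-1<|V|$ vertices of $\Gg_\downarrow$, and let $B$ be a set of vertices of $L$ that contains the middle vertex $c$. There is no Nash equilibrium if
  \begin{compactenum}[(i)]
    \item for all $x\in B$, the value $\delta(x,v)$ is the distance along $L$ if $v$ lies on $L$, and $\infty$ otherwise;
    \item $b(c)\ge m$; and
    \item $b(q)>|V|-m$ for all $q\in V\setminus B$.
  \end{compactenum}
\end{lemma}

\begin{proof}
  Against $q\in B\setminus\{c\}$, the vertex $c$ wins itself and the $m-1$ vertices of $L$ on the side away from $q$. With (ii) and (iii), this gives $b\ge m$ everywhere. If both players are in $B$, then only the $2m-1$ vertices of $L$ can be won, which contradicts~\eqref{eq:count}. For every other pair $(p,q)$ we have $b(p)+b(q)>|V|$, which contradicts~\eqref{eq:count} again.
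\end{proof}

We apply the lemma to the two graphs from~\cite[Theorems~6 and~7]{PF24}.

\begin{theorem}\label{thm:path-cycle}
  The reverse game has no Nash equilibrium on some shrinking path and on some shrinking cycle.
\end{theorem}

\begin{proof}
  Take the path on $[9]$ and the cycle on $[10]$, with vertices in their natural order. The edges listed below are present only at step~$1$, and all other edges are always present.
  \[
    \begin{array}{lccccc}
      \toprule
      & \text{only at step 1} & B & L & m & c\\
      \midrule
      \text{path} & \{3,4\} & [4,9] & (3,4,\dots,9) & 4 & 6\\
      \text{cycle} & \{3,4\},\ \{10,1\} & [4,10] & (3,4,\dots,10,1) & 5 & 7\\
      \bottomrule
    \end{array}
  \]
  In both graphs, a temporal walk can pass between $[3]$ and $B$ only with its first edge. This gives~(i). It also shows that no vertex of $[5,9]$ reaches $[3]$. Hence $4$ wins $[4,9]$ against every $q\in[3]$, which gives (iii) because $|V|-m=5$.

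  It remains to check (ii). On the path, the vertices $1,2,3,4$ reach $3$ at steps $2,1,0,1$ and $c$ at steps $\infty,\infty,3,2$. On the cycle, the vertices $10,1,2,3,4$ all reach $2$ by step~$2$, and none reaches $c$ before step~$3$.
\end{proof}

For split graphs we return to the hexagon. We take the graph from~\cite{GMPPR} and complete its hexagon to a clique for one step. The leaves arrive too late to use the added edges.

\begin{theorem}\label{thm:split}
  The reverse game has no Nash equilibrium on some shrinking split graph.
\end{theorem}

\begin{proof}
  Attach a leaf $\ell_y$ to each even vertex $y$ of the hexagon, and let these nine edges always be present. At step~$1$ only, add all other edges within $\Z_6$. The result is a shrinking split graph with $\td(\ell_y,z)=1+d(y,z)$ for all $z\in\Z_6$.

  By Lemma~\ref{lem:hex}, the vertex $z^*$ wins itself and two leaves against $z\in\Z_6$, so $b(z)\ge3$. Against a leaf, its neighbor wins everything but that leaf, so $b(\ell_y)\ge8$. Since $8+3>9=|V|$, both players of a Nash equilibrium are in $\Z_6$ by~\eqref{eq:count}. But then the unoccupied vertices of $\Z_6$ reach both at step~$1$. At most $5<3+3$ vertices are won, contradicting~\eqref{eq:count}.
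\end{proof}

The positive entries of the last column have a common cause, which does not depend on the direction of travel. Call an edge \emph{dominating} if every non-isolated vertex is adjacent to one of its ends.

\begin{theorem}\label{thm:dom}
  If $\Gg$ is shrinking and $\{p,q\}$ is a dominating edge of $\Gg_\downarrow$, then $(p,q)$ is a Nash equilibrium of both games. Consequently, both games have a Nash equilibrium on all shrinking complete $k$-partite graphs ($k\ge1$) and on all shrinking threshold graphs.
\end{theorem}

\begin{proof}
  All edges are present at step~$1$. So for $x\ne v$, we have $\delta(x,v)=1$ if $x$ and $v$ are adjacent, and $\delta(x,v)\ge2$ otherwise. Let $X$ be the set of non-isolated vertices outside $N[q]$. Against $q$, a vertex $x$ wins at most $X\cup\{x\}$, while $p$ wins all $|X|+1$ vertices of $X\cup\{p\}$. Hence $u(p,q)=b(q)$, and symmetrically $u(q,p)=b(p)$.

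  In a complete multipartite graph, every edge is dominating. In a threshold graph with an edge, the last vertex that was joined to all its predecessors is adjacent to all other non-isolated vertices, so each of its edges is dominating. In an edgeless graph, any two distinct vertices form a Nash equilibrium, and the case $|V|=1$ is trivial.
\end{proof}

\section{Temporal Voronoi Games ($\Vor$)}\label{sec:Vor}

The same tools give the entries for the classic game.

\subsection{Monotonically Growing Graphs}

When the players travel, it matters where they enter a cluster. In a rooted blow-up, there is only one entrance.

\begin{theorem}\label{thm:Vor-grow}
  If a graph $G$ has a rooted blow-up as a spanning subgraph, then there is a growing graph $\Gg$ with $\Gg_\downarrow=G$ for which $\Vor(\Gg,2)$ has no Nash equilibrium. In particular, $G$ can be chosen to be a grid, a clique, or a complete $k$-partite graph for any $k\ge2$.
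\end{theorem}

\begin{proof}
  Take $\Gg$ from the proof of Theorem~\ref{thm:grow}, and again ignore the edges outside the blow-up. Let $q\in A_z$ and $y\in W(z)$, and let $x$ and $r$ be the roots of $A_{z^*}$ and $A_y$. The links form a hexagon on the roots, so counting links as in~\eqref{eq:race} gives
  \[ \td(x,r)\le s-1+d(y,z^*)<s-1+d(y,z)\le\td(q,r). \]
  Let $v\in A_y$ have distance $h$ from $r$ within $A_y$. Cluster edges are always present, and $q\notin A_y$ can enter $A_y$ only at $r$. Therefore $\td(x,v)\le\td(x,r)+h<\td(q,r)+h\le\td(q,v)$. As before, $b(q)\ge2s+1>|V|/2$ for every $q$, so no pair satisfies~\eqref{eq:count}. Rooted blow-ups for the three classes were given in the proof of Corollary~\ref{cor:grow}.
\end{proof}

\subsection{Monotonically Shrinking Graphs}

In~\cite{PF24}, the entry for shrinking grids is inherited from an eight-vertex path of Boehmer et al.~\cite{BFHLNR21}. With one more vertex, that path is covered by Lemma~\ref{lem:line}.

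\begin{theorem}\label{thm:Vor-path}
  The classic game has no Nash equilibrium on some shrinking path, and hence on some shrinking grid.
\end{theorem}

\begin{proof}
  Take the path on $[9]$, with $\{2,3\}$ present only at step~$1$ and all other edges always present. Apply Lemma~\ref{lem:line} with $B=[4,9]$, $L=(3,\dots,9)$, $m=4$ and $c=6$. Walks from $B$ are too late for $\{2,3\}$, which gives~(i). The vertex $3$ wins $[4]$ against $6$, which gives~(ii). The vertex $4$ wins $[4,9]$ against every $q\in[3]$, which gives~(iii).
\end{proof}

Complete multipartite graphs were handled in Theorem~\ref{thm:dom}, so only split graphs remain. Here we directly maximize the potential from~\cite[Theorem~13]{PF24}.

\begin{theorem}\label{thm:Vor-split}
  If $\Gg$ is a shrinking split graph, then $\Vor(\Gg,2)$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:dom}, we may assume that $\Gg_\downarrow$ has an edge. Divide $V$ into a clique $C$ and an independent set $I$ with $C$ as large as possible; then $|C|\ge2$. Let $q\in C$ and $x\ne q$. Since $q$ reaches all of $C$ by step~$1$ and every edge has an end in $C$, any vertex at which some walk arrives at a step $t\ge2$ is reached from $q$ by step~$t$. So $x$ can win a vertex only at step $0$ or $1$, and it wins exactly $\{x\}\cup(N[x]\setminus N[q])$. Thus $u(x,q)=1$ for $x\in I$, and
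  \[ u(x,q)=1+|N[x]\cup N[q]|-|N[q]|\ge1\qquad\text{for }x\in C\setminus\{q\}. \]
  Hence distinct $p,q\in C$ that maximize $|N[p]\cup N[q]|$ form a Nash equilibrium.
\end{proof}

This accounts for all entries of Table~\ref{tab:results} and proves Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

The negative entries of Table~\ref{tab:results} have only two sources: a cyclic majority on the hexagon, and a line with an outside option. The proof also locates a difference between the two games. The hexagon argument for the classic game needs roots, and a rooted blow-up cannot be a cycle. This agrees with the theorem of Boehmer et al.~\cite{BFHLNR21} that the two-player classic game has a Nash equilibrium on every growing cycle.

Theorem~\ref{thm:grow} is a condition on the underlying graph alone. Taking paths as clusters, it applies for example to every Hamiltonian graph whose order is at least nine and divisible by three. In view of Theorem~\ref{thm:tree}, one may ask for an exact description of the connected graphs $G$ such that the two-player reverse game has a Nash equilibrium on every growing graph with underlying graph~$G$.

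\end{document}
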